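# Exact semidefinite reformulations of the single-item sets in inventory routing: optimal size for unit demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Vendor Managed Inventory Routing Problem (VMIRP), every customer gives rise to a lot-sizing set with bounded stock, operated under the Order-Up (OU) or the Maximum Level (ML) policy. For $T$ periods, unit demands and an integer storage capacity $V$, Avella, Boccia and Wolsey described the two convex hulls by linear extended formulations of size $O(TV)$ and $O(TV^2)$.

For the same data, with $4\le V\le T$, we give exact semidefinite formulations of size $O(T\sqrt V)$ for both policies. Size means the total order of the semidefinite blocks, a linear inequality being a block of order one. We prove that every semidefinite formulation has size $\Omega(T\sqrt V)$, whereas every linear formulation has size $\Omega(TV)$.

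For arbitrary positive demands and a constant capacity, the constructions have size $O(T^{3/2})$ for OU and $O(T^{7/4})$ for ML, against the known $O(T^2)$. For the classical uncapacitated lot-sizing polytope with positive demands, the optimal size is $\Theta(T^{3/2})$. The results concern size and not running time.

**Keywords:** inventory routing, lot-sizing, extended formulations, semidefinite programming, extension complexity.

**Mathematics Subject Classification:** 90C11, 90C22, 90C57

## 1 Introduction

In VMIRP a supplier decides when to visit each customer, how much to deliver and which routes to drive. Under the ML policy a delivery may be of any amount that fits in the customer's storage. Under the OU policy it has to fill the storage.

A standard way to strengthen a model of VMIRP is to replace the constraints of each customer by their convex hull, written with auxiliary variables. The known formulations are small when a delivery lasts only a few periods, but they grow at least linearly with the number of periods that a delivery can cover. We ask how small an exact formulation can be.

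### 1.1 Literature review

Our starting point is the paper of Avella, Boccia and Wolsey [2], which treats unit demands and an integer capacity $V$. Its Theorems 1 and 3 state that a unit flow formulation and a unit stock formulation are integral, for OU and ML respectively. For OU both have size $O(TV)$. For ML the first has size $O(TV^2)$, while the second has $O(TV)$ variables and a number of inequalities exponential in $V$.

For time-varying data, Solyalı and Süral [15] gave a shortest path formulation for OU, and Wolsey [17], correcting and extending [16], gave a tight formulation for lot-sizing with stock upper bounds. Both have size $O(T^2)$, as does the formulation of Eppen and Martin [5] for uncapacitated lot-sizing. We know of no earlier exact formulation of subquadratic size for these polytopes when a delivery can cover a constant fraction of the horizon. Inequalities in the original variables are studied in [1, 3], and formulations that suffice for Wagner–Whitin costs in [1, 14]. Semidefinite programming has been used to obtain relaxations of multi-item lot-sizing problems [10].

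The link between formulations and factorizations of slack matrices is due to Yannakakis [18] in the linear case, and to Fiorini et al. [9] and Gouveia, Parrilo and Thomas [11] in the semidefinite case. We refer to [6] for a survey and to [7] for blocks of bounded order. Fawzi, Saunderson and Parrilo [8] showed that certain cyclic polytopes have semidefinite formulations asymptotically smaller than all their linear ones.

We borrow two further ideas. The first is the description of the convex order on the line, which goes back to Hardy, Littlewood and Pólya and to Blackwell [4]. The second is that arranging a vector of length $m$ as a square matrix expresses its Euclidean norm by a block of order $O(\sqrt m)$; see Li and Shu [12].

### 1.2 Outline of the paper

Let $H\le T$ be the largest number of consecutive periods whose demand can be met from one full storage. Table 1 lists our results. They assume positive demands, zero initial stock, and capacities that never drop by more than the demand of a period.

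**Table 1:** Sizes of exact formulations. In the first two rows $V$ is an integer and $H=\min\{V,T\}\ge4$.

| Set | Earlier (linear) | Here (semidefinite) | Lower bound (semidefinite) |
|---|---|---|---|
| OU, unit demands | $O(TV)$ [2, 15] | $O(T\sqrt H)$ | $T\sqrt H/9$ |
| ML, unit demands | $O(TV^2)$ [2], $O(T^2)$ [17] | $O(T\sqrt H)$ | $T\sqrt H/9$ |
| OU, general data | $O(TH)$ [15] | $O(T\sqrt H)$ | $\Omega(T\sqrt H)$, worst case |
| ML, general data | $O(T^2)$ [17] | $O(TH^{3/4})$ | $\Omega(T\sqrt H)$, worst case |
| Uncapacitated lot-sizing | $O(T^2)$ [5] | $O(T^{3/2})$ | $\Omega(T^{3/2})$ |

The gain comes from the fact that the original variables depend on the arc flows of a network formulation only through their row sums, their column sums and one weighted sum per row. These sums can be described without introducing the arc flows.

Section 2 defines the sets and the measure of size. Section 3 gives the semidefinite description of the cone formed by these sums. Sections 4 and 5 apply it to OU and ML. Section 6 proves the lower bounds, and Section 7 discusses the limits of the results.

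## 2 Problem definition and formulation

Write $[T]=\{1,\dots,T\}$. In period $t$ the customer has demand $d_t>0$ and storage capacity $V_t\ge d_t$. We assume throughout that $V_{t+1}\ge V_t-d_t$, which holds in particular when the capacity is constant. The variables are the delivery $x_t$, the closing stock $s_t$ and the visit indicator $z_t$. With $s_0=0$, the constraints are

$$s_{t-1}+x_t=d_t+s_t,\qquad t\in[T] \tag{1}$$
$$0\le s_t\le V_t-d_t,\qquad t\in[T] \tag{2}$$
$$0\le x_t\le V_tz_t,\quad z_t\in\{0,1\},\qquad t\in[T] \tag{3}$$
$$s_t\ge (V_t-d_t)z_t,\qquad t\in[T]. \tag{4}$$

Let $X^{ML}$ be the set defined by (1)–(3) and $X^{OU}$ the set defined by (1)–(4). Their convex hulls are the polytopes $P^{ML}$ and $P^{OU}$. The *unit case* is the setting of [2], in which $d_t=1$ and $V_t=V$ is an integer. Other initial stocks are treated in Observation 2.

It is convenient to use the cumulative quantities

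$$\bar x_t=x_1+\dots+x_t,\qquad L_t=d_1+\dots+d_t,\qquad U_t=L_{t-1}+V_t,$$

with $\bar x_0=L_0=U_0=0$. The sequence $L$ is increasing and $U$ is nondecreasing. Constraints (2) become $L_t\le\bar x_t\le U_t$, and they imply $x_t\le V_t$. Constraints (4) say that $\bar x_t=U_t$ whenever $z_t=1$. We set

$$H=\max\{\tau-t+1:\ 1\le t\le\tau\le T,\ L_\tau\le U_t\}.$$

In the unit case $H=\min\{V,T\}$.

**Definition 1** *A semidefinite formulation of a set $Q$ is a system of linear equations in a vector $w$, free auxiliary variables and real positive semidefinite matrices (the blocks), whose projection on $w$ is $Q$. Its size is the sum of the orders of the blocks.*

This is the usual measure [6]. If all blocks have order one, the formulation is linear and its size is its number of inequalities. Linear images cost nothing. Sizes add when formulations are linked by linear equations, and in particular under Minkowski sums. From now on "formulation" means semidefinite formulation, and all constants in asymptotic notation are absolute.

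## 3 Reformulation of a transportation cone

Let $J$ and $K$ be nonempty sets with $|J|=n$ and $|K|=m$, and give each $k\in K$ a real value $a_k$. The *transportation cone* $C(J,K)$ consists of the vectors $(y,\xi,\mu)\in\mathbb R^J\times\mathbb R^J\times\mathbb R^K$ for which there exists $\varphi\in\mathbb R_+^{J\times K}$ with

$$y_j=\sum_k\varphi_{jk},\qquad \xi_j=\sum_ka_k\varphi_{jk},\qquad \mu_k=\sum_j\varphi_{jk}. \tag{5}$$

This description has size $nm$. To reduce it, take $K=[m]$ with $a_1\le\dots\le a_m$, and consider the system

$$y\ge0,\qquad\mu\ge0,\qquad\sum_jy_j=\sum_k\mu_k,\qquad\sum_j\xi_j=\sum_ka_k\mu_k \tag{6}$$
$$\sum_j|\xi_j-a_ly_j|\le\sum_k|a_k-a_l|\,\mu_k,\qquad l\in K. \tag{7}$$

The next statement is the classical convex order criterion [4]. We include its proof.

**Proposition 1** *Every solution of (6)–(7) belongs to $C(J,K)$.*

**Proof.** For $l=1$ the right-hand side of (7) equals $\sum_j(\xi_j-a_1y_j)$, so $\xi_j\ge a_1y_j$ for every $j$. In the same way $l=m$ gives $\xi_j\le a_my_j$. Hence $\xi_j=\bar a_jy_j$ for some $\bar a_j\in[a_1,a_m]$.

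Let $g$ be a convex piecewise linear function on $[a_1,a_m]$ with breakpoints among the $a_l$. It is an affine function plus a nonnegative combination of the functions $|\cdot-a_l|$. So (6)–(7) give $\sum_jy_jg(\bar a_j)\le\sum_k\mu_kg(a_k)$.

Now let $\sum_j(\lambda_jy_j+\kappa_j\xi_j)\le\sum_k\gamma_k\mu_k$ be valid for $C(J,K)$. This means that $\lambda_j+\kappa_ja_k\le\gamma_k$ for all $j,k$. Take $g$ to be the linear interpolant, at the points $a_k$, of the convex function $a\mapsto\max_j(\lambda_j+\kappa_ja)$. Then $g$ is convex, $g(\bar a_j)\ge\lambda_j+\kappa_j\bar a_j$ and $g(a_k)\le\gamma_k$. Our solution therefore satisfies the inequality. As $C(J,K)$ is a polyhedral cone, it contains the solution. ∎

### The Semidefinite Formulation

Let $p=\lceil\sqrt m\rceil$, and number the cells of a $p\times p$ matrix row by row. Let $M_k$ be the matrix with $\sqrt{a_{c+1}-a_c}$ in cell $c$ for $1\le c<k$, and zeros elsewhere. The nonzero entries of $M_k-M_l$ all have the sign of $k-l$. With entrywise absolute values and the Frobenius inner product, it follows that

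$$\|M_k-M_l\|^2=|a_k-a_l|,\qquad\big\langle M_k-M_l,\ |M_k-M_l|\big\rangle=a_k-a_l. \tag{8}$$

For $i\in J$, $l\in K$ and $r\in[p]$, define functions from $J\times K$ to $\mathbb R^p$ by

$$\alpha_{ilr}(j,k)=\mathbf 1_{j=i}\cdot\operatorname{row}_r(M_k-M_l),\qquad\beta_{lr}(j,k)=\operatorname{row}_r|M_k-M_l|.$$

Let $F$ be the linear span of these functions.

For fixed $i$, every $\alpha_{ilr}$ is a combination of the $p$ functions $\mathbf 1_{j=i}\operatorname{row}_r(M_k)$ and the $p$ functions $\mathbf 1_{j=i}\,e_c$, where $e_c$ is a unit vector. The function $\beta_{lr}$ depends on $l$ only through row $r$ of $M_l$. Since $M_l$ and $M_{l+1}$ differ in at most one row, at most $p+m-1$ of the $\beta_{lr}$ are distinct. Thus

$$\dim F\le2pn+p+m-1. \tag{9}$$

The auxiliary variable is a positive semidefinite symmetric bilinear form $Z$ on $F$. In a basis of $F$ it is a block of order $\dim F$, and each value $Z(f,g)$ is linear in its entries. We abbreviate $Z(\alpha_{jl},\beta_l)=\sum_rZ(\alpha_{jlr},\beta_{lr})$, and likewise for the other pairs. The formulation consists of (6), $Z\succeq0$ and

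$$Z(\alpha_{il},\alpha_{jl})=0,\qquad i,j\in J,\ i\ne j,\ l\in K \tag{10}$$
$$\sum_jZ(\alpha_{jl},\alpha_{jl})=Z(\beta_l,\beta_l)=\sum_k|a_k-a_l|\,\mu_k,\qquad l\in K \tag{11}$$
$$Z(\alpha_{jl},\beta_l)=\xi_j-a_ly_j,\qquad j\in J,\ l\in K. \tag{12}$$

**Proposition 2** *This is a formulation of $C(J,K)$ of size $O(n\sqrt m+m)$.*

**Proof.** The size follows from (9) and the $n+m$ inequalities in (6).

Given $\varphi\ge0$ satisfying (5), set $Z(f,g)=\sum_{j,k}\varphi_{jk}\langle f(j,k),g(j,k)\rangle$. Then $Z\succeq0$ and (6) holds. Equations (10) hold because the functions involved have disjoint supports. Equations (11)–(12) follow from (8).

Conversely, take a solution and fix $l$. Choose $\sigma_j\in\{-1,1\}$ with $\sigma_j(\xi_j-a_ly_j)=|\xi_j-a_ly_j|$, and put $f_r=\beta_{lr}-\sum_j\sigma_j\alpha_{jlr}$. Expanding and using (10)–(12),

$$0\le\sum_rZ(f_r,f_r)=2\sum_k|a_k-a_l|\,\mu_k-2\sum_j|\xi_j-a_ly_j|.$$

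So (7) holds, and Proposition 1 applies. ∎

### 3.1 Interval restrictions

Number the elements of an ordered set $0,1,2,\dots$. A *dyadic interval* is a set of the form $\{i2^e,\dots,(i+1)2^e-1\}$. We use the standard fact that the maximal dyadic intervals contained in an interval partition it, with at most two of each length. We call them its *dyadic pieces*.

**Proposition 3** *For each $j\in J$, let $K_j$ be an interval of at most $h$ consecutive elements of $K$, where $h\ge1$. The cone defined by (5) with $\varphi\ge0$ and $\varphi_{jk}=0$ for $k\notin K_j$ has a formulation of size $O((n+m)\sqrt h)$.*

**Proof.** Let $J_I$ be the set of $j$ for which $I$ is a dyadic piece of $K_j$. The cone is the Minkowski sum of the cones $C(J_I,I)$ with $J_I\ne\emptyset$, padded with zero coordinates. Over the pieces of length $2^e$ we have $\sum|J_I|\le2n$ and $\sum|I|\le m$. By Proposition 2 they contribute $O(n2^{e/2}+m)$. Summing over $2^e\le h$ gives the bound. ∎

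## 4 Single-item reformulation of VMIRP-OU

We use the network of consecutive visits of Solyalı and Süral [15]. Take $J=[T+1]$ and $K=\{0,\dots,T\}$, with values $a_k=U_k$, and let

$$K_t=\{k:\ 0\le k<t,\ U_k\ge L_{t-1}\}.$$

Let $C^{OU}$ be the corresponding cone of Proposition 3. The formulation consists of (1) and

$$(y,\xi,\mu)\in C^{OU} \tag{13}$$
$$\mu_0=y_{T+1}=1,\qquad y_t=\mu_t=z_t,\qquad t\in[T] \tag{14}$$
$$x_t=U_tz_t-\xi_t,\qquad t\in[T]. \tag{15}$$

Constraints (14) conserve flow, and constraints (15) recover the amounts delivered.

**Theorem 4** *For all data as in Section 2, $P^{OU}$ has a formulation of size $O(T\sqrt H)$.*

**Proof.** Consider visit periods $t_1<\dots<t_r$, and put $t_0=0$ and $t_{r+1}=T+1$. The OU policy forces $\bar x_t=U_{t_i}$ for $t_i\le t<t_{i+1}$. As $U$ is nondecreasing, this plan is feasible exactly when $U_{t_i}\ge L_{t_{i+1}-1}$ for all $i$.

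The points of $X^{OU}$ thus correspond to the paths from $0$ to $T+1$ along arcs $(k,t)$ with $k\in K_t$. For $t\le T$, the arc $(k,t)$ gives $z_t=1$ and $x_t=U_t-U_k$. By (13)–(14), the underlying $\varphi$ ranges over the unit flows of this acyclic network, which are the convex combinations of these paths. So the projection is $P^{OU}$.

Each $K_t$ is an interval, and $K_1=\{0\}$. For $t\ge2$, every $k\in K_t$ satisfies $k\ge1$ and $t-k\le H$. Hence $|K_t|\le H$, and Proposition 3 gives the size. ∎

## 5 Single-item reformulation of VMIRP-ML

Under ML both the stock before a delivery and the stock after it can vary. We first give a flow formulation in which a delivery is one arc, and then reduce its size.

### The Level Flow Formulation

Call the elements of the set $\Lambda=\{L_0,\dots,L_T,U_1,\dots,U_T\}$ *levels*, and let $W_t=\Lambda\cap[L_{t-1},U_t]$. Every element of $W_t$ is some $L_\tau$ with $t-1\le\tau\le t+H-1$, or some $U_\tau$ with $t-H\le\tau\le t$. Hence

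$$|\Lambda|\le2T+1,\qquad|W_t|\le2H+2. \tag{16}$$

Let $A$ be a set of triples $(j,u,v)$, where $j$ is an index and $u<v$ are levels. Let $D(A)$ be the cone of vectors $(y,x,\mu^-,\mu^+)$ for which there exists $\theta\in\mathbb R_+^A$ with

$$y_j=\sum_{u,v}\theta_{juv},\quad x_j=\sum_{u,v}(v-u)\theta_{juv},\quad\mu^-_u=\sum_{j,v}\theta_{juv},\quad\mu^+_v=\sum_{j,u}\theta_{juv}. \tag{17}$$

With zero padding, $D(A\cup A')=D(A)+D(A')$.

Put $A^*=\{(t,u,v):t\in[T],\ u,v\in W_t,\ u<v\}$. A triple of $A^*$ is a delivery in period $t$ that raises the cumulative amount from $u$ to $v$. We regard it as an arc from $u$ to $v$. The formulation consists of (1) and

$$(y,x,\mu^-,\mu^+)\in D(A^*) \tag{18}$$
$$\mathbf 1_{u=0}+\mu^+_u-\mu^-_u=0,\qquad u\in\Lambda,\ u<L_T \tag{19}$$
$$\mu^+_u-\mu^-_u\ge0,\qquad u\in\Lambda,\ u\ge L_T \tag{20}$$
$$y_t\le z_t\le1,\qquad t\in[T]. \tag{21}$$

Constraints (19)–(20) send one unit of flow from level $0$ to the levels that cover the total demand. The proof of exactness uses the familiar structure of the extreme points [13] and the interpretation of stock bounds as time windows [16].

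**Proposition 5** *The projection of (1), (18)–(21) on $(x,s,z)$ is $P^{ML}$. This remains true if $A^*$ is replaced by any subset that contains the triples $(t,\bar x_{t-1},\bar x_t)$ with $x_t>0$ of all vertices of $P^{ML}$.*

**Proof.** Take a vertex of $P^{ML}$. Let $x_t>0$, and let $t'$ be the next period with a positive delivery, or $T+1$ if there is none. On $t,\dots,t'-1$ the sequence $\bar x$ has a constant value in $[L_{t'-1},U_t]$. If this value were not an endpoint of the interval, it could be moved slightly in both directions with $z$ fixed. So it equals $L_{t'-1}$ or $U_t$.

The positive deliveries therefore form a path in $A^*$ from $0$ to $\bar x_T\ge L_T$. Its incidence vector $\theta$ gives a solution of (18)–(21). Hence the projection contains $P^{ML}$.

Conversely, any feasible $\theta$ is a convex combination of paths $0=u_0<\dots<u_r$ with $u_r\ge L_T$. Let the arcs of one path be $(t_i,u_{i-1},u_i)$. The periods $t_i$ need not be increasing or distinct. Deliver $u_i-u_{i-1}$ in period $t_i$ for every $i$, and visit exactly these periods.

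If $u_{i-1}<L_t$, then $L_{t_i-1}<L_t$ and so $t_i\le t$. These arcs form an initial part of the path that ends at or above $L_t$, which gives $\bar x_t\ge L_t$. If $t_i\le t$, then $u_i\le U_t$, which gives $\bar x_t\le U_t$. So the plan belongs to $X^{ML}$.

Averaging over the paths yields $(x,s,z')\in P^{ML}$ with $z'\le y\le z\le1$. Setting one coordinate $z_t$ to $1$ is an affine map of $X^{ML}$ into itself, and hence of $P^{ML}$ into itself. By convexity we may raise $z'$ to $z$ one coordinate at a time. ∎

### 5.1 Deliveries between different groups of levels

Let $\mathcal I$ be a family of nonempty sets of levels. Suppose that each index $j$ has a list $I_{j1}<\dots<I_{jr_j}$ of members of $\mathcal I$, meaning that each set lies entirely below the next. Let $J_I$ be the set of indices whose list contains $I$, and discard any $I$ with $J_I=\emptyset$. Define

$$A^\times=\{(j,u,v):\ u\in I_{ji},\ v\in I_{ji'},\ i<i'\}.$$

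**Proposition 6** *$D(A^\times)$ has a formulation of size $O\big(\sum_{I\in\mathcal I}(|J_I|\sqrt{|I|}+|I|)\big)$.*

**Proof.** For each $I$ take two points of $C(J_I,I)$, marked $-$ and $+$, the value of a level being the level itself. Let $\mu^{I,\pm}$ be their last components, padded with zeros. Let $y^\pm_{ji}$ and $\xi^\pm_{ji}$ be the coordinates with index $j$ of the two points for $I_{ji}$. Impose

$$\sum_{i\le q}y^+_{ji}\le\sum_{i<q}y^-_{ji}\quad(q\in[r_j]),\qquad y_j=\sum_iy^-_{ji}=\sum_iy^+_{ji} \tag{22}$$
$$x_j=\sum_i(\xi^+_{ji}-\xi^-_{ji}),\qquad\mu^\pm=\sum_I\mu^{I,\pm}. \tag{23}$$

There are $\sum_I|J_I|$ inequalities in (22), so Proposition 2 gives the size. Each generator of $D(A^\times)$ extends to a solution, and so does every point of the cone.

Conversely, take a solution and fix $j$. Regard the $y^-_{ji}$ as supplies and the $y^+_{ji'}$ as demands. Serve the demands in increasing order from unused supplies of smaller index. By (22) this succeeds and exhausts the supplies. We obtain numbers $\pi_{jii'}\ge0$, for $i<i'$, with row sums $y^-_{ji}$ and column sums $y^+_{ji'}$.

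Let $\varphi^\pm_{ju}$ be the variables of (5) underlying the chosen points. The notation is unambiguous because the sets in a list are disjoint. For $u\in I_{ji}$ and $v\in I_{ji'}$ with $i<i'$, put

$$\theta_{juv}=\pi_{jii'}\,\frac{\varphi^-_{ju}}{y^-_{ji}}\,\frac{\varphi^+_{jv}}{y^+_{ji'}},$$

read as zero when $\pi_{jii'}=0$. Then $\sum_v\theta_{juv}=\varphi^-_{ju}$ and $\sum_u\theta_{juv}=\varphi^+_{jv}$. Now (22)–(23) give (17). ∎

### 5.2 Deliveries within one group of levels

Let $A(J,I)$ be the set of all triples $(j,u,v)$ with $j\in J$, $u,v\in I$ and $u<v$.

**Proposition 7** *Let $|J|=n$ and $|I|=h$.*

*(i) $D(A(J,I))$ has a formulation of size $O((n+h)h^{3/4})$.*

*(ii) If $I$ consists of consecutive integers and $h$ is a power of two, it has one of size $O((n+h)\sqrt h)$.*

**Proof.** (i) Let $q=\lceil\sqrt h\rceil$, and cut $I$ into at most $q$ groups of at most $q$ consecutive levels. By Proposition 6, the triples that join different groups cost $O(nq^{3/2}+h)$.

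Let $K$ be the set of pairs $u<v$ lying in a common group, and give such a pair the value $v-u$. Then $|K|\le hq$. If $K\ne\emptyset$, the cone of the remaining triples is a linear image of $C(J,K)$, and it costs $O(n\sqrt{hq}+hq)$. The total is $O(nh^{3/4}+h^{3/2})$.

(ii) Up to the names of its coordinates, the cone depends only on $n$ and $h$. Let $S(n,h)$ be the least size of a formulation. Let $\Delta=[h]$, with values $a_\delta=\delta$. We claim that $(y,x,\mu^-,\mu^+)\in D(A(J,I))$ if and only if there is $\nu\in\mathbb R^\Delta$ with

$$(y,x,\nu)\in C(J,\Delta),\qquad\big(\nu,(\delta\nu_\delta)_{\delta\in\Delta},\mu^-,\mu^+\big)\in D(A(\Delta,I)). \tag{24}$$

For the generator $(j,u,v)$, take $\nu$ to be the unit vector with index $v-u$. This proves necessity.

For sufficiency, let $\varphi_{j\delta}$ and $\psi_{\delta uv}$ be the variables underlying the two conditions in (24), and set

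$$\theta_{juv}=\sum_{\delta:\,\nu_\delta>0}\varphi_{j\delta}\,\psi_{\delta uv}/\nu_\delta.$$

We have $\sum_j\varphi_{j\delta}=\sum_{u,v}\psi_{\delta uv}=\nu_\delta$ and $\sum_{u,v}(v-u)\psi_{\delta uv}=\delta\nu_\delta$. Therefore

$$\sum_{u,v}\theta_{juv}=y_j,\qquad\sum_{u,v}(v-u)\theta_{juv}=\sum_\delta\delta\varphi_{j\delta}=x_j,\qquad\sum_j\theta_{juv}=\sum_\delta\psi_{\delta uv}.$$

This gives (17) and proves the claim. By Proposition 2,

$$S(n,h)\le S(h,h)+O(n\sqrt h+h). \tag{25}$$

Now cut $I$ into halves, and apply Proposition 6 to the triples that join them. Using (25),

$$S(h,h)\le2S(h,h/2)+O(h^{3/2})\le2S(h/2,h/2)+O(h^{3/2}).$$

Since $S(1,1)=0$ and $2<2^{3/2}$, we get $S(h,h)=O(h^{3/2})$. Substituting in (25) completes the proof. ∎

**Theorem 8** *In the unit case, $P^{ML}$ has a formulation of size $O(T\sqrt H)$. For all data as in Section 2, it has one of size $O(TH^{3/4})$.*

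**Proof.** Number the levels in increasing order, and partition each $W_t$ into its dyadic pieces. In the unit case $\Lambda=\{0,\dots,T\}\cup\{V,\dots,V+T-1\}$. If this set of integers has a gap, cut $W_t$ at the gap before taking dyadic pieces, so that every piece consists of consecutive integers. In all cases $W_t$ has at most four pieces of each length.

Let the list of $t$ consist of the pieces of $W_t$. Then

$$D(A^*)=D(A^\times)+\sum_ID(A(J_I,I)).$$

Put $\gamma=1/2$ in the unit case and $\gamma=3/4$ otherwise. Propositions 6 and 7 give a formulation of $D(A^*)$ of size $O\big(\sum_I(|J_I|+|I|)|I|^\gamma\big)$.

Over the pieces of length $2^e$ we have $\sum|J_I|\le4T$ and $\sum|I|\le2T+1$. By (16), only lengths $2^e\le2H+2$ occur. The size is therefore $O(TH^\gamma)$. Constraints (20)–(21) add $O(T)$, and Proposition 5 gives exactness. ∎

**Observation 1** *Taking the pieces to be single levels in Proposition 6, and using (5) directly, gives a linear formulation of $P^{ML}$ of size $O(TH)$. When $H$ is of order $T$, this is the bound of [17].*

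## 6 Lower bounds

Two standard facts on positive semidefinite rank are that it is at least the square root of the rank, and that it is additive over the blocks of a block diagonal matrix [6, Proposition 2.5 and Theorem 2.10]. In the next statement the slacks are required to be block diagonal only for $k\ge l$. A suitable choice of basis shows that this is enough.

**Proposition 9** *Let $a_1<\dots<a_m$ with $m\ge2$, and let $|J|=n$. For $j\in J$ and $k,l\in[m]$, let $w_{jk}$ be points of a set $Q$, and let $f_{jl}$ be affine functions that are nonnegative on $Q$. Suppose that for all $i,j\in J$ and all $k\ge l$,*

$$f_{jl}(w_{ik})=\begin{cases}a_k-a_l&\text{if }i=j,\\0&\text{if }i\ne j.\end{cases} \tag{26}$$

*If $Q$ has a formulation of size $N$ whose blocks have order at most $b$, then*

$$N\ge n\sqrt{m-1}\qquad\text{and}\qquad N\ge\frac{2n(m-1)}{b+1}.$$

**Proof.** *Step 1: factorization.* This step is the standard argument of [9, 11]. Collect the blocks in a block diagonal matrix $Z$. The range of a feasible $Z$ of maximum rank contains the range of every other feasible matrix, since otherwise their average would have larger rank. Restricting each block to this range, we may assume that some feasible $Z$ is positive definite.

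The minimum of $f_{jl}$ on $Q$ is $0$, attained at $w_{jl}$. Strong duality gives a block diagonal $G_{jl}\succeq0$ such that $f_{jl}(w)=\langle G_{jl},Z\rangle$ for every feasible solution. Let $B_{ik}$ be a matrix $Z$ that represents $w_{ik}$. Then $f_{jl}(w_{ik})=\langle G_{jl},B_{ik}\rangle$.

*Step 2: choice of a basis.* Write each $B_{ik}$ as a sum of matrices $gg^\top$, with each vector $g$ supported in a single block. Say that these vectors have *owner* $i$ and *height* $k$. List all the vectors by nonincreasing height, and keep a vector if it is not in the span of those before it.

Let $n_{jc}$ be the number of kept vectors with owner $j$ in block $c$, and let $n_j=\sum_cn_{jc}$. The kept vectors are linearly independent, so

$$\sum_jn_j\le N,\qquad n_{jc}\le b. \tag{27}$$

Fix $j$. A vector $g$ with owner $j$ and height $k$ is a combination of kept vectors in its own block with height at least $k$. Let $g'$ be the part of this combination formed by the vectors with owner $j$. Let $B'_{jk}$ be the sum of the matrices $g'g'^\top$ over all such $g$, and define the $m\times m$ matrix

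$$R_{lk}=\langle G_{jl},B'_{jk}\rangle\ge0.$$

Let $l\le k$. By (26), $\langle G_{jl},B_{ik'}\rangle=0$ for $i\ne j$ and $k'\ge k$. As $G_{jl}\succeq0$, it annihilates every listed vector with such an owner and height. Thus $G_{jl}(g-g')=0$, and so $g'^\top G_{jl}g'=g^\top G_{jl}g$. Consequently

$$R_{lk}=a_k-a_l\qquad\text{for }l\le k. \tag{28}$$

In block $c$, the symmetric matrices $B'_{j1},\dots,B'_{jm}$ have their ranges in a common subspace of dimension $n_{jc}$. Column $k$ of $R$ is the image of $B'_{jk}$ under a fixed linear map. Hence

$$\operatorname{rank}R\le\sum_c\frac{n_{jc}(n_{jc}+1)}2\le\min\Big\{n_j^2,\ \frac{b+1}2\,n_j\Big\}. \tag{29}$$

*Step 3: the rank of $R$.* For $2\le k\le m-1$, choose $\lambda\in(0,1)$ with $a_k=\lambda a_{k-1}+(1-\lambda)a_{k+1}$, and form the combination of columns

$$\rho^k=\lambda R_{\cdot,k-1}+(1-\lambda)R_{\cdot,k+1}-R_{\cdot,k}.$$

By (28), $\rho^k$ vanishes in the rows $l<k$. Its entry in row $k$ is $\lambda R_{k,k-1}+(1-\lambda)(a_{k+1}-a_k)$, which is positive because $R\ge0$. Also $\rho^1=R_{\cdot,2}$ is positive in row $1$.

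The vectors $\rho^1,\dots,\rho^{m-1}$ are therefore independent, and $\operatorname{rank}R\ge m-1$. By (29), $n_j\ge\sqrt{m-1}$ and $n_j\ge2(m-1)/(b+1)$. Summing over $j$ and using (27) gives both bounds. ∎

### 6.1 VMIRP-OU and VMIRP-ML

In the unit case we use the following elementary inequalities, of the kind studied in [1]:

$$x_j\le V-1-s_\tau+(j-\tau)z_j,\qquad1\le\tau<j\le T. \tag{30}$$

They are valid for $X^{ML}$. If $z_j=0$, they reduce to $s_\tau\le V-1$. If $z_j=1$, they follow from $x_j\le x_{\tau+1}+\dots+x_j=s_j-s_\tau+j-\tau$ and $s_j\le V-1$.

**Theorem 10** *Consider the unit case with $H=\min\{V,T\}\ge4$. Let $Q$ be any set that contains $X^{OU}$ and satisfies (30), for instance $P^{OU}$ or $P^{ML}$. Every formulation of $Q$ has size at least $T\sqrt H/9$. If its blocks have order at most $b$, it has size at least $TH/(10(b+1))$.*

**Proof.** Let $m=\lfloor H/2\rfloor$, so that $m\ge2$ and $m-1\ge H/5$. Starting at period $1$, mark off $\lfloor T/(2m)\rfloor$ consecutive segments of $2m$ periods. Call the first $m$ periods of a segment *early* and the last $m$ *late*. Let $J$ be the set of late periods. Since $2m\le T$, we have $|J|\ge T/4$. For $j\in J$, let $o(j)+1$ be the first period of its segment.

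Let $w_{jk}$ be the OU plan whose visits are:

- period $j$ and the periods $o(j)+1,\dots,o(j)+k$;
- all early periods of the other segments;
- all periods after the last segment.

This plan is feasible, because every segment begins with a visit and has length $2m\le V$.

Let $f_{jl}$ be the slack of (30) for $\tau=o(j)+l$. If $k\ge l$, then $w_{ik}$ visits period $\tau$ for every $i\in J$, so $s_\tau=V-1$. If $i\ne j$, then $z_j=x_j=0$ and the slack is $0$. If $i=j$, then $z_j=1$ and $x_j=j-o(j)-k$, so the slack is $k-l$.

Thus (26) holds with $a_k=k$. Proposition 9 gives the bounds, since $4\sqrt5<9$. ∎

Theorems 4, 8 and 10, Observation 1 and the linear formulation of [15] together give our main result.

**Corollary 1** *In the unit case with $H=\min\{V,T\}\ge4$, the least size of a semidefinite formulation of $P^{OU}$ or of $P^{ML}$ is $\Theta(T\sqrt H)$. The least size with blocks of any fixed maximum order, and in particular of a linear formulation, is $\Theta(TH)$, with a constant depending on that order.*

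**Observation 2** *For $4\le V\le T$, Corollary 1 also holds when $s_0$ is any prescribed integer $c\in[0,V-1]$, or ranges over all these integers as in the unit flow networks of [2].*

Indeed, add $V$ periods at the start of the horizon and project them out, keeping $s_V$ as the initial stock. The vertices of the longer model are integral, and $s_V$ can take any value in $\{0,\dots,V-1\}$. To prescribe $s_V=c$, first pass to the face $s_{c+1}=V-1$, $z_{c+2}=\dots=z_V=0$. The lower bounds are unchanged, because every $w_{jk}$ fills the storage in period $1$, and (30) involves neither $s_0$ nor $x_1$.

### 6.2 Uncapacitated lot-sizing

When $V_t=d_t+\dots+d_T$, we have $U_t=L_T$ for all $t\in[T]$. Then $P^{ML}$ is the classical uncapacitated lot-sizing polytope with $s_0=s_T=0$.

**Theorem 11** *For $T\ge3$ and arbitrary positive demands, the least size of a semidefinite formulation of the uncapacitated lot-sizing polytope is $\Theta(T^{3/2})$.*

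**Proof.** No positive delivery can follow one that reaches $U_t=L_T$. By the first paragraph of the proof of Proposition 5, every positive delivery of a vertex therefore has $\bar x_{t-1}=L_{t-1}$. So $A^*$ may be replaced by $A=\{(t,L_{t-1},L_k):1\le t\le k\le T\}$.

Take the cone of Proposition 3 with $J=K=[T]$, $a_k=L_k$ and $K_t=\{t,\dots,T\}$. Then $D(A)$ is its image under $x_t=\xi_t-L_{t-1}y_t$, $\mu^-_{L_{t-1}}=y_t$ and $\mu^+_{L_k}=\mu_k$, with $\mu^-_{L_T}=\mu^+_0=0$. This gives size $O(T^{3/2})$.

For the lower bound let $n=\lfloor T/2\rfloor$, $m=T-n$ and $J=\{2,\dots,n+1\}$. For $k\in[m]$ put $\tau_k=T+1-k\ge n+1$ and $a_k=-L_{\tau_k}$, so that $a_1<\dots<a_m$.

Let $w_{jk}$ deliver $L_{j-1}$ in period $1$, $L_{\tau_k}-L_{j-1}$ in period $j$ and $d_t$ in each period $t>\tau_k$, with no other visits. Let

$$f_{jl}=s_{\tau_l}+(L_{\tau_l}-L_{j-1})z_j-x_j.$$

This is the slack of one of the inequalities of [3]. It is nonnegative because $x_j=0$ if $z_j=0$, and $x_j\le s_{\tau_l}+L_{\tau_l}-L_{j-1}$ always.

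For $k\ge l$, the plan $w_{ik}$ has $s_{\tau_l}=0$. If $i\ne j$, it has $z_j=x_j=0$, so $f_{jl}=0$. If $i=j$, then $f_{jl}=L_{\tau_l}-L_{\tau_k}=a_k-a_l$. By Proposition 9, every formulation has size at least $\lfloor T/2\rfloor\sqrt{\lceil T/2\rceil-1}$. ∎

## 7 Final Remarks

The formulations of Sections 4 and 5 describe the full convex hulls. Substituted for the single-item constraints in a VMIRP model, they give the same relaxation value as any exact linear reformulation, whatever the costs and the linking constraints.

The saving is in the total order of the blocks. A block of order $r$ has $r(r+1)/2$ entries, so we do not reduce the number of scalar variables, and we make no claim about computation times. For the benchmark values $V\in\{2,3\}$, the linear formulations of [2] remain the natural choice. In the unit case the matrices $M_k$ that we use have entries $0$ and $1$, and the formulations are rational. For general data their coefficients involve square roots.

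One gap remains in Table 1. For ML with general data, the worst-case size lies between $\Omega(T\sqrt H)$ and $O(TH^{3/4})$. The sharper bound of Proposition 7(ii) relies on $h$ consecutive integers having only $h-1$ positive differences, whereas $h$ general levels can have $h(h-1)/2$. We do not know whether the exponent $3/4$ can be lowered.
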